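\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}

\title{A Short Convergence Proof for Stochastic Anderson Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Anderson Mixing (SAM) is an extrapolation method for nonconvex stochastic optimization. Wei, Bao and Liu proved that it converges almost surely, using spectral estimates for a pseudoinverse, a positive definiteness condition and the supermartingale convergence theorem. We give a short proof that needs none of these. The iteration matrix factors through one orthogonal projector, which shows that a SAM step is a stochastic gradient step with a vanishing relative error. One telescoping sum then proves the theorem, and two of its hypotheses turn out to be unnecessary. A few more lines show that the whole gradient sequence tends to zero, almost surely and in mean square, without assuming bounded gradients. We also recover the complexity bounds of SAM with their original constants.
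\end{abstract}

\section{Introduction}
Many estimation and learning tasks take the form
\begin{equation}
\min_{x\in\mathbb{R}^d} f(x)=\E_\xi[F(x;\xi)], \label{eq:problem}
\end{equation}
where $f$ is smooth but need not be convex, and $\nabla f$ can only be sampled through a \emph{stochastic first-order oracle} ($\mathcal{SFO}$). The basic method for \eqref{eq:problem} is stochastic gradient descent (SGD) \citep{robbins}. When the noise has bounded variance, SGD drives the gradient to zero almost surely \citep{bertsekas}, and $O(\epsilon^{-2})$ oracle calls produce a point $x$ with $\E\|\nabla f(x)\|^2\le\epsilon$ \citep{ghadimi}. Similar guarantees hold for stochastic quasi-Newton methods whose matrix is fixed before the current sample is drawn \citep{wang}.

\citet{wei2021} adapted Anderson mixing (AM) \citep{anderson} to \eqref{eq:problem}. Their method, SAM, multiplies the stochastic gradient by a nonsymmetric matrix $H_k$ that depends on the current sample, so the step is biased. Their main theorem \citep[Theorem~1]{wei2021} states that $\liminf_k\|\nabla f(x_k)\|=0$ almost surely and that $\E f(x_k)$ stays bounded. Its proof has four stages. It bounds $H_k$ by a least-squares comparison. It bounds the sample-dependent part of $H_k$ separately, by writing a pseudoinverse as a limit and applying matrix square roots, the Loewner order and the continuity of singular values. It then derives descent from the positive definiteness of $H_k$. Finally, it constructs a supermartingale.

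We replace the first two stages by one identity, and the last two by the usual telescoping argument for SGD. The contributions are the following.
\begin{enumerate}
\item We give a short, self-contained proof of the main theorem of \citep{wei2021}. The whole argument is Lemma~\ref{lem:factor} and the proof that follows it in Appendix~\ref{app:conv}. It uses neither the positive definiteness condition nor the upper bound on the mixing parameter, so both hypotheses can be deleted. (See Theorem~\ref{thm:main}.)
\item We replace the lower limit by a limit under the same hypotheses. In \citep{wei2021}, this step requires a uniform bound on the second moment of the stochastic gradient. (See Theorem~\ref{thm:limit}.)
\item We derive the two complexity bounds for SAM from the same identity. (See Theorems~\ref{thm:iter} and~\ref{thm:sfo}.)
\end{enumerate}
The variance-reduced and preconditioned extensions in \citep{wei2021} are separate algorithms, which we do not treat.

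\section{Methodology}
We recall the algorithm in the notation of \citep{wei2021}. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\dagger$ is the Moore--Penrose inverse.

\subsection{Anderson Mixing}
Let $r_k$ be the negative gradient at $x_k$. AM stores the latest $m$ differences $x_{j+1}-x_j$ and $r_{j+1}-r_j$, $j<k$, as the columns of matrices $X_k$ and $R_k$. Fewer columns are used while $k<m$, and we set $X_0=R_0=0$. Given a mixing parameter $\beta_k>0$, the next iterate is
\[
x_{k+1}=x_k+\beta_kr_k-(X_k+\beta_kR_k)\Gamma_k,
\]
where $\Gamma_k$ minimizes $\|r_k-R_k\Gamma\|^2$.

\subsection{Stochastic Anderson Mixing}
From now on, $r_k=-\nabla f_{S_k}(x_k)$ is the negative gradient averaged over a mini-batch $S_k$ of size $n$.

\paragraph{Damped projection and adaptive regularization.}
SAM scales the correction by a damping parameter $\alpha_k$ and adds the penalty $\delta_k\|X_k\Gamma\|^2$ to the least-squares problem. This gives
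\begin{equation}
x_{k+1}=x_k+H_kr_k,\qquad
H_k=\beta_kI-\alpha_k(X_k+\beta_kR_k)\bigl(R_k^\T R_k+\delta_kX_k^\T X_k\bigr)^\dagger R_k^\T. \label{eq:sam}
\end{equation}
The starting point $x_0$ and the sequence $\{\beta_k\}$ are deterministic. The parameters $\alpha_k$ and $\delta_k$ may be random and may depend on $S_k$. For a constant $C>0$, they are required to satisfy
\begin{equation}
\beta_k>0,\qquad \delta_k\ge C\beta_k^{-2},\qquad 0\le\alpha_k\le\min\{1,\beta_k^{1/2}\}. \label{cond:param}
\end{equation}
We abbreviate $\kappa=1+C^{-1}$.

\paragraph{Positive definiteness.}
The analysis in \citep{wei2021} also fixes $\mu\in(0,1)$ and imposes
\begin{equation}
v^\T H_kv\ge\mu\beta_k\|v\|^2\quad\text{for all }v\in\mathbb{R}^d,
\qquad\text{and}\qquad \beta_k\le\frac{\mu}{4L\kappa}, \label{cond:extra}
\end{equation}
where $L$ is the Lipschitz constant of $\nabla f$. The first condition is enforced there by an equivalent eigenvalue test on $\alpha_k$. We use \eqref{cond:extra} only for the complexity bounds, whose constants involve $\mu$.

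\section{Theory}
This section states the results, and Appendix~\ref{app:proofs} proves them. We begin with the assumptions on the objective and the oracle.

\begin{assumption}\label{as:smooth}
The function $f$ is differentiable, is bounded below by a finite number $f^{low}$, and has an $L$-Lipschitz gradient on $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}\label{as:noise}
There is $\sigma>0$ such that, for every $k$,
\[
\E[r_k\mid x_k]=-\nabla f(x_k),\qquad \E\bigl[\|r_k+\nabla f(x_k)\|^2\mid x_k\bigr]\le\sigma^2/n .
\]
\end{assumption}

In \citep{wei2021}, the samples are independent of each other and of the iterates so far, and each gives an unbiased gradient of variance at most $\sigma^2$. Averaging $n$ of them gives Assumption~\ref{as:noise}. The asymptotic results also use the Robbins--Monro condition
\begin{equation}
\sum_{k=0}^\infty\beta_k=\infty,\qquad\sum_{k=0}^\infty\beta_k^2<\infty. \label{cond:rm}
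\end{equation}

\subsection{Convergence and complexity}
The first result is Theorem~1 of \citep{wei2021} with both conditions in \eqref{cond:extra} removed.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise} and conditions \eqref{cond:param} and \eqref{cond:rm}, the iterates \eqref{eq:sam} satisfy
\[
\liminf_{k\to\infty}\|\nabla f(x_k)\|=0\quad\text{almost surely},
\]
and $\E f(x_k)\le M_f$ for some constant $M_f>0$ and all $k$.
\end{theorem}

The next result contains Theorem~2 of \citep{wei2021}, which gives the almost sure limit under \eqref{cond:extra} and a uniform second-moment bound.

\begin{theorem}\label{thm:limit}
The hypotheses of Theorem~\ref{thm:main} imply
\[
\lim_{j\to\infty}\E\Bigl[\sup_{k\ge j}\|\nabla f(x_k)\|^2\Bigr]=0 .
\]
In particular, $\nabla f(x_k)\to0$ almost surely and in mean square.
\end{theorem}

For the complexity bounds, put $\rho=\kappa(L+\mu^{-1})\sigma^2/n$ and $D_f=f(x_0)-f^{low}$.

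\begin{theorem}\label{thm:iter}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} and conditions \eqref{cond:param} and \eqref{cond:extra} hold, with $\beta_k=\frac{\mu}{4L\kappa}(k+1)^{-p}$ and $p\in(1/2,1)$. For any $M_f\ge f(x_0)+\rho\sum_{k\ge0}\beta_k^2$ and any $N\ge1$, we have $\E f(x_N)\le M_f$ and
\[
\frac1N\sum_{k=0}^{N-1}\E\|\nabla f(x_k)\|^2\le\frac{16L\kappa(M_f-f^{low})}{\mu^2}\,N^{p-1}.
\]
Thus the left side falls below $\epsilon$ within $O(\epsilon^{-1/(1-p)})$ iterations.
\end{theorem}

Here $f(x_0)+\rho\sum_k\beta_k^2$ is the bound on $\E f(x_k)$ produced by the proof in \citep{wei2021}. Theorem~3 of that paper has the same right side plus a nonnegative term. The last result is Theorem~4 of that paper.

\begin{theorem}\label{thm:sfo}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} and conditions \eqref{cond:param} and \eqref{cond:extra} hold, with $\beta_k=\frac{\mu}{4L\kappa}$. Given $\epsilon,\tilde D>0$, define
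\[
C_2=\frac{32D_fL\kappa}{\mu^2},\qquad C_1=\frac{C_2\sigma}{L\sqrt{\tilde D}}+(L+\mu^{-1})\sigma\sqrt{\tilde D}.
\]
Choose an integer oracle budget $\bar N$ and the batch size $n$ by
\[
\bar N\ge\max\Bigl\{\frac{C_1^2}{\epsilon^2}+\frac{4C_2}{\epsilon},\ \frac{\sigma^2}{L^2\tilde D}\Bigr\},\qquad
n=\Bigl\lceil\min\Bigl\{\bar N,\max\Bigl\{1,\frac{\sigma}{L}\sqrt{\bar N/\tilde D}\Bigr\}\Bigr\}\Bigr\rceil .
\]
Run $N\ge\bar N/(2n)$ iterations, for instance $\bar N/n$ rounded either way, and draw $\tau$ independently and uniformly from $\{0,\dots,N-1\}$. Then $\E\|\nabla f(x_\tau)\|^2\le\epsilon$. Hence $O(\epsilon^{-2})$ $\mathcal{SFO}$-calls suffice.
\end{theorem}

\subsection{Convergence of AdaSAM}
AdaSAM \citep{wei2021} takes $\delta_k$ to be the maximum of a data-dependent term and $c_2\beta_k^{-2}$. For $c_2>0$, it meets the requirement on $\delta_k$ in \eqref{cond:param} with $C=c_2$.

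The implementation in \citep{wei2021} adds three devices that lie outside the original analysis. It smooths $X_k$ and $R_k$ by moving averages, it may apply the correction only periodically, and it replaces the eigenvalue test by the cheaper test $r_k^\T H_kr_k>0$. Our proofs allow arbitrary matrices $X_k,R_k$ of equal size, and they allow $\alpha_k$ to be reset to zero after the sample is seen. Theorems~\ref{thm:main} and~\ref{thm:limit} therefore cover all three devices, provided that \eqref{cond:param} and \eqref{cond:rm} hold and that the step taken without the correction is $x_k+\beta_kr_k$. We make no claim for other fallback optimizers or for $c_2=0$.

\section{Related work}
The closest work is \citep{wei2021}, to which the algorithm and the original theorems are due. Later papers analyze variants with short recurrences \citep{wei2022st}, with minimal memory \citep{wei2022min}, and for minimax problems \citep{he}. For SAM itself, the original proof is the only one we know.

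Our ingredients have precedents. The view of unregularized AM as a residual projection is classical \citep{walker}, and stacking a penalty under the data matrix is a standard way to treat regularized least squares \citep{golub}. Both inequalities of Lemma~\ref{lem:factor} occur, with larger constants, in Lemma~1 and in the proof of Lemma~2 of \citep{wei2021}. What we add is the factorization that gives both at once, and the observation that they alone imply convergence. Absorbing a bias by Young's inequality is routine for biased SGD \citep{ajalloeian} and is also done in \citep{wei2021}. Our derivation of the complexity bounds follows \citep{ghadimi,wang,wei2021}.

For SGD, the almost sure limit without bounded gradients is due to \citet{bertsekas}, and \citet{orabona} gave a shorter proof. \citet{li} prove a general theorem of this kind, which takes the summability in \eqref{eq:summable} below as a hypothesis. Our proof of Theorem~\ref{thm:limit} sums the increments of a function of the gradient norm, as \citet{bottou} do under additional smoothness. Truncating the norm lets us avoid that assumption. None of these convergence theorems is invoked in our proofs.

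\section{Conclusion}
After stacking, the regularized least-squares step of SAM is an orthogonal projection. A SAM step therefore differs from an SGD step by a relative error of order $\beta_k^{1/2}$. This error adds a term of order $\beta_k^2$ to the descent inequality, where SGD already has a term of that order. The convergence of SAM follows by summation, with no positive definiteness test.

\begin{thebibliography}{15}

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian}
Ahmad Ajalloeian and Sebastian U. Stich.
\newblock On the convergence of SGD with biased gradients.
\newblock arXiv:2008.00051, 2020.

\bibitem[Anderson(1965)]{anderson}
Donald G. Anderson.
\newblock Iterative procedures for nonlinear integral equations.
\newblock \emph{Journal of the ACM}, 12(4):547--560, 1965.

\bibitem[Bertsekas and Tsitsiklis(2000)]{bertsekas}
Dimitri P. Bertsekas and John N. Tsitsiklis.
\newblock Gradient convergence in gradient methods with errors.
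\newblock \emph{SIAM Journal on Optimization}, 10(3):627--642, 2000.

\bibitem[Bottou et~al.(2018)]{bottou}
L\'eon Bottou, Frank E. Curtis, and Jorge Nocedal.
\newblock Optimization methods for large-scale machine learning.
\newblock \emph{SIAM Review}, 60(2):223--311, 2018.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
Saeed Ghadimi and Guanghui Lan.
\newblock Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\newblock \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Golub and Van~Loan(2013)]{golub}
Gene H. Golub and Charles F. Van Loan.
\newblock \emph{Matrix Computations}.
\newblock Johns Hopkins University Press, 4th edition, 2013.

\bibitem[He et~al.(2021)]{he}
Huan He, Shifan Zhao, Yuanzhe Xi, Joyce C. Ho, and Yousef Saad.
\newblock GDA-AM: On the effectiveness of solving minimax optimization via Anderson acceleration.
\newblock arXiv:2110.02457, 2021.

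\bibitem[Li and Milzarek(2022)]{li}
Xiao Li and Andre Milzarek.
\newblock A unified convergence theorem for stochastic optimization methods.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume 35, 2022.

\bibitem[Orabona(2020)]{orabona}
Francesco Orabona.
\newblock Almost sure convergence of SGD on smooth non-convex functions.
\newblock Blog post, parameterfree.com, 2020.

\bibitem[Robbins and Monro(1951)]{robbins}
Herbert Robbins and Sutton Monro.
\newblock A stochastic approximation method.
\newblock \emph{The Annals of Mathematical Statistics}, 22(3):400--407, 1951.

\bibitem[Walker and Ni(2011)]{walker}
Homer F. Walker and Peng Ni.
\newblock Anderson acceleration for fixed-point iterations.
\newblock \emph{SIAM Journal on Numerical Analysis}, 49(4):1715--1735, 2011.

\bibitem[Wang et~al.(2017)]{wang}
Xiao Wang, Shiqian Ma, Donald Goldfarb, and Wei Liu.
\newblock Stochastic quasi-Newton methods for nonconvex stochastic optimization.
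\newblock \emph{SIAM Journal on Optimization}, 27(2):927--956, 2017.

\bibitem[Wei et~al.(2021)]{wei2021}
Fuchao Wei, Chenglong Bao, and Yang Liu.
\newblock Stochastic Anderson mixing for nonconvex stochastic optimization.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume 34, 2021.
\newblock Result numbers refer to arXiv:2110.01543.

\bibitem[Wei et~al.(2022a)]{wei2022st}
Fuchao Wei, Chenglong Bao, and Yang Liu.
\newblock A class of short-term recurrence Anderson mixing methods and their applications.
\newblock In \emph{International Conference on Learning Representations}, 2022.

\bibitem[Wei et~al.(2022b)]{wei2022min}
Fuchao Wei, Chenglong Bao, Yang Liu, and Guangwen Yang.
\newblock A variant of Anderson mixing with minimal memory size.
\newblock In \emph{Advances in Neural Information Processing Systems}, volume 35, 2022.

\end{thebibliography}

\appendix

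\section{Proofs}\label{app:proofs}

\subsection{Convergence}\label{app:conv}
Write $g_k=\nabla f(x_k)$, $F_k=\E f(x_k)$ and $G_k=\E\|g_k\|^2$. Everything we need about Anderson mixing is in one deterministic lemma.

\begin{lemma}\label{lem:factor}
Condition \eqref{cond:param} implies $\|H_k\|\le\sqrt\kappa\,\beta_k$ and $\|H_k-\beta_kI\|\le\sqrt\kappa\,\beta_k^{3/2}$.
\end{lemma}

\begin{proof}
Drop the index $k$ and set
\[
A=\begin{pmatrix}R\\ \delta^{1/2}X\end{pmatrix},\qquad
B=\begin{pmatrix}\beta I&\delta^{-1/2}I\end{pmatrix},\qquad
J=\begin{pmatrix}I\\0\end{pmatrix}.
\]
Whatever the rank of $A$, the matrix $P=A(A^\T A)^\dagger A^\T$ is the orthogonal projector onto its range. Since $BJ=\beta I$, $BA=X+\beta R$ and $A^\T J=R^\T$, definition \eqref{eq:sam} reads
\[
H=B(I-\alpha P)J,\qquad\text{that is,}\qquad H-\beta I=-\alpha BPJ.
\]
The matrices $J$, $P$ and $I-\alpha P$ have norm at most one, the last because $0\le\alpha\le1$. Both bounds now follow from $\|B\|^2=\beta^2+\delta^{-1}\le\kappa\beta^2$ and $\alpha\le\beta^{1/2}$.
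\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
If $x_k$ is square integrable, then so are $g_k$, $r_k$ and $x_{k+1}$, by the two assumptions and Lemma~\ref{lem:factor}. As $f$ grows at most quadratically, every $F_k$ and $G_k$ is finite. Assumption~\ref{as:noise} gives
\begin{equation}
\E[g_k^\T r_k]=-G_k,\qquad \E\|r_k\|^2\le G_k+\sigma^2/n. \label{eq:moments}
\end{equation}
Let $K=\kappa(1+L)/2$. By smoothness, Lemma~\ref{lem:factor} and $ab\le(a^2+b^2)/2$,
\begin{align}
f(x_{k+1})-f(x_k)&\le g_k^\T H_kr_k+\tfrac12L\kappa\beta_k^2\|r_k\|^2 \label{eq:smooth}\\
&\le\beta_kg_k^\T r_k+\sqrt\kappa\,\beta_k^{3/2}\|g_k\|\|r_k\|+\tfrac12L\kappa\beta_k^2\|r_k\|^2\nonumber\\
&\le\beta_kg_k^\T r_k+\tfrac12\beta_k\|g_k\|^2+K\beta_k^2\|r_k\|^2.\nonumber
\end{align}
Since $\beta_k\to0$, there is $k_0$ such that $K\beta_k\le1/4$ for all $k\ge k_0$. Take expectations, use \eqref{eq:moments}, and sum. For every $N>k_0$,
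\[
F_N+\frac14\sum_{k=k_0}^{N-1}\beta_kG_k\le F_{k_0}+\frac{K\sigma^2}{n}\sum_{k=0}^\infty\beta_k^2<\infty .
\]
Thus $\sup_NF_N<\infty$, which provides $M_f$. Since $F_N\ge f^{low}$, we also get
\begin{equation}
\E\sum_{k=0}^\infty\beta_k\|g_k\|^2=\sum_{k=0}^\infty\beta_kG_k<\infty. \label{eq:summable}
\end{equation}
So $\sum_k\beta_k\|g_k\|^2$ is almost surely finite, and $\sum_k\beta_k=\infty$ forces $\liminf_k\|g_k\|=0$ almost surely.
\end{proof}

This completes the proof of the main theorem. The rest of the appendix concerns the further results.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:limit}}]
Fix $\eta>0$, and let $u_k=\max\{\|g_k\|-\eta,0\}$ and $c=L\sqrt\kappa$. By Assumption~\ref{as:smooth} and Lemma~\ref{lem:factor}, $u_{k+1}\le u_k+c\beta_k\|r_k\|$. Hence
\[
u_{k+1}^2\le u_k^2+w_k,\qquad\text{where } w_k=2c\beta_ku_k\|r_k\|+c^2\beta_k^2\|r_k\|^2\ge0 .
\]
On the event $u_k>0$, Assumption~\ref{as:noise} gives $\E[\|r_k\|\mid x_k]\le\|g_k\|+\sigma\le(1+\sigma/\eta)\|g_k\|$. Since $u_k\le\|g_k\|$,
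\[
\E w_k\le2c(1+\sigma/\eta)\beta_kG_k+c^2\beta_k^2(G_k+\sigma^2),
\]
which is summable by \eqref{cond:rm} and \eqref{eq:summable}. For $k\ge j$ we have $\|g_k\|^2\le2\eta^2+2u_k^2$ and $u_k^2\le\|g_j\|^2+\sum_{i\ge j}w_i$. Therefore
\[
\E\Bigl[\sup_{k\ge j}\|g_k\|^2\Bigr]\le2\eta^2+2G_j+2\sum_{i\ge j}\E w_i .
\]
The left side is nonincreasing in $j$, and $\liminf_jG_j=0$ by \eqref{cond:rm} and \eqref{eq:summable}. So the limit of the left side is at most $2\eta^2$ for every $\eta>0$, and hence is zero. The left side dominates both $G_j$ and $\E[\limsup_k\|g_k\|^2]$, which gives convergence in mean square and almost surely.
\end{proof}

\subsection{Complexity}
Under \eqref{cond:extra}, the summation can start at $k=0$.

\begin{lemma}\label{lem:sum}
Assumptions~\ref{as:smooth} and~\ref{as:noise} and conditions \eqref{cond:param} and \eqref{cond:extra} imply, for every $N\ge1$,
\[
F_N+\frac\mu4\sum_{k=0}^{N-1}\beta_kG_k\le f(x_0)+\rho\sum_{k=0}^{N-1}\beta_k^2 .
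\]
\end{lemma}

\begin{proof}
The finiteness of $F_k$ and $G_k$, and the relations \eqref{eq:moments} and \eqref{eq:smooth}, were obtained without \eqref{cond:rm}. Let $e_k=r_k+g_k$. By \eqref{cond:extra}, Lemma~\ref{lem:factor} and Young's inequality,
\begin{align*}
g_k^\T H_kr_k&=-g_k^\T H_kg_k+\beta_kg_k^\T e_k+g_k^\T(H_k-\beta_kI)e_k\\
&\le-\frac{\mu\beta_k}2\|g_k\|^2+\beta_kg_k^\T e_k+\frac{\kappa\beta_k^2}{2\mu}\|e_k\|^2 .
\end{align*}
Insert this in \eqref{eq:smooth} and take expectations. Since $\E[g_k^\T e_k]=0$ and $\E\|e_k\|^2\le\sigma^2/n$,
\[
F_{k+1}-F_k\le-\tfrac12\beta_k(\mu-L\kappa\beta_k)G_k+\tfrac12\rho\beta_k^2\le-\tfrac14\mu\beta_kG_k+\rho\beta_k^2 .
\]
Summing over $k<N$ proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:iter}}]
The right side in Lemma~\ref{lem:sum} is at most $M_f$, so $F_N\le M_f$. Since $\beta_k$ decreases and $F_N\ge f^{low}$, the lemma also gives $\frac\mu4\beta_{N-1}\sum_{k<N}G_k\le M_f-f^{low}$. Substitute $\beta_{N-1}=\mu N^{-p}/(4L\kappa)$.
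\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sfo}}]
Let $b=\frac\sigma L\sqrt{\bar N/\tilde D}$. The bound $\bar N\ge\sigma^2/(L^2\tilde D)$ says that $b\le\bar N$, so $b\le n\le1+b$. By Lemma~\ref{lem:sum} and $N\ge\bar N/(2n)$,
\[
\E\|\nabla f(x_\tau)\|^2=\frac1N\sum_{k=0}^{N-1}G_k
\le\frac{C_2}{2N}+\frac{(L+\mu^{-1})\sigma^2}{Ln}
\le\frac{C_2(1+b)}{\bar N}+\frac{(L+\mu^{-1})\sigma^2}{Lb}
=\frac{C_1}{\sqrt{\bar N}}+\frac{C_2}{\bar N}.
\]
By Young's inequality and the other lower bound on $\bar N$, the right side is at most
\[
\frac\epsilon2+\frac{\epsilon}{2\bar N}\Bigl(\frac{C_1^2}{\epsilon^2}+\frac{2C_2}{\epsilon}\Bigr)\le\epsilon .\qedhere
\]
\end{proof}

\end{document}
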